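# Exact composition of single-lifeline views via gate connections: undecidable in general, Ackermann-complete for static views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local views connected by gates can often be merged into a global interaction that projects back onto them. Such an interaction may still miss executions of the connected system. We ask whether some interaction has *exactly* the complete executions of that system as its traces. Each view has one lifeline, and each gate is a separate unbounded channel. If the gates form a forest, an exact model exists whenever the system has a complete execution. On every other gate graph, its existence is undecidable. This holds already for two views that exchange one message in each direction. In contrast, call a view *static* if the possibility of swapping two adjacent actions depends only on these two actions. For any number of static views, existence is decidable and Ackermann-complete, and an exact model can be computed when there is one. The same holds for the larger class of *causal* views, provided that parallel branches of the model are required to use disjoint actions and gates.

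## 1 Introduction

*Context.* Interactions are terms that describe distributed systems in the manner of sequence diagrams [17]. Their operators are weak sequencing, choice, parallel composition and repetition, written here $\cdot$, $+$, $\parallel$ and ${}^*$. Nguetoum, Bannour, Le Gall and Mahe [20] compose two local views by marking matching emissions and receptions with *gates*, and then computing a generalization that keeps the gates. Their correctness criterion is that the result projects back onto both views.

This criterion does not ensure that the result describes the connected system. Let gate $a$ go from $l_1$ to $l_2$ and gate $b$ from $l_2$ to $l_1$.

- If both views are $a\cdot b+b\cdot a$, that term is also a composition. It misses the execution in which both lifelines emit first and the messages cross. The term $a\parallel b$ describes the system exactly.
- Now change the view of $l_1$ to $a\cdot u\cdot b+b\cdot a$, with a local action $u$. The views still compose, through the generalization $a\cdot x\cdot b+b\cdot a$. But no interaction is exact: the crossing requires $a$ and $b$ to be parallel, and $l_1$ forbids this.

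We study the question behind these examples: *does a family of views connected by gates have an exact global model, and can it be computed?* We consider views on one lifeline each, that is, finite-state components. Their choices are unrestricted, and any number of messages may be pending on a gate.

*Method.* A crossing forces the model to split an execution into parallel branches, but it may leave a choice of branch for a local action. We build a view in which this single choice must separate two rational relations. This gives undecidability.

For the positive result, we consider views in which every local execution has a unique causal order. The only obstruction to exactness is then a *knot*: a set of messages and actions that can be split neither in sequence nor in parallel. Minimal knots can be arbitrarily large. We detect the knots that are causal cycles by Petri net reachability. In their absence, we show that the existence of a knot is witnessed by a bounded annotation of a synchronous execution, which a finite automaton can check.

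*Related work.* The closest work is by Muscholl and Peled [19], who decide whether a finite-state protocol with bounded channels is equivalent to a high-level message sequence chart. Their target language has no parallel operator. For interactions, which have one, we obtain undecidability even when only two messages are ever sent. Darondeau, Genest and Hélouët [5] assemble partial views by taking products of MSC graphs. Their undecidability result concerns views that are themselves distributed.

Global types and choreographies are synthesized from communicating machines under compatibility conditions in [6,13]. Pischke and Yoshida [21] infer principal global types for safe and live systems under synchronous communication. Whether asynchronous executions can be rescheduled synchronously is studied in [3,7]. An exact model with parallel composition may exist even when they cannot. Realizability [1,8,18] is a different problem, in which the global model is given. We know of no earlier complete synthesis procedure that combines unbounded channels with nested loops and parallel branches on shared lifelines.

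Several ingredients come from earlier work. Lem. 2 adapts the classical proof that regular separability of context-free languages is undecidable [22] (see also [12]). Static views use an independence relation on each lifeline, as causal MSCs do [10]. The recursion in Lem. 6 is that of the series-parallel sandwich problem [11]. Petri nets were applied to unordered channels in [18], and the auxiliary arcs in Lem. 9 are inspired by [16].

*Contributions and paper organization.* Sec. 2 fixes notation. Sec. 3 defines exact models and constructs them when the gates form a forest. Sec. 4 proves undecidability on every other gate graph (Th. 2). Sec. 5 introduces causal and static views, builds a canonical model, and characterizes when it is exact (Th. 3). Sec. 6 gives the decision procedure and its exact complexity (Th. 4).

## 2 Preliminaries

*Atoms and terms.* We fix a finite set of lifelines and a finite non-empty set $\Sigma$ of *atoms*. An atom is either a *local action*, located on one lifeline, or a *gate*, with a sender and a distinct receiver. We write $\theta(a)$ for the set of lifelines of $a$, and $\Sigma_l=\{a\mid l\in\theta(a)\}$. An *event* is a pair $(a,l)$ with $l\in\theta(a)$. The two events of a gate are its emission and its reception. Distinct gates thus carry distinct messages.

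*Terms* are generated by
$$k::=\varnothing\mid a\mid k\cdot k\mid k+k\mid k\parallel k\mid k^*\qquad(a\in\Sigma).$$
These are the interactions of [20], with gates standing for value passings. A term is *separated* if no atom occurs in both operands of a subterm $x\parallel y$.

*Pomsets.* A pomset is a finite $\Sigma$-labelled partial order, up to isomorphism. Elements inherit the lifelines of their labels. The pomset $P\parallel Q$ is the disjoint union, and $P\cdot Q$ additionally puts all of $P$ below all of $Q$. A pomset is *series-parallel* (sp) if it is built by these operations from points and the empty pomset. Restrictions of sp pomsets are sp.

A term $k$ denotes a non-empty set $\mathsf{pom}(k)$ of sp pomsets. Here $\varnothing$ denotes the empty pomset, $+$ is union, and ${}^*$ iterates $\cdot$.

Let $\mathsf{Lin}(P)\subseteq\Sigma^*$ be the set of words spelled by linear extensions of $P$, and let $\mathsf{Lang}(k)=\bigcup_{P\in\mathsf{pom}(k)}\mathsf{Lin}(P)$. This language is effectively regular, with $\parallel$ acting as shuffle. Conversely, every non-empty regular language is the language of a $\parallel$-free term. For a pomset or word $P$, we write $P|_l$ for its restriction to the labels in $\Sigma_l$.

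We use the following standard facts about a finite order. It is the intersection of its linear extensions. These are connected by swaps of adjacent incomparable elements. Any two incomparable elements are adjacent in some linear extension. A linear extension of an induced suborder extends to the whole order.

A pomset is *separated* if elements with equal labels are comparable. We then name its $j$-th element labelled $a$ the *occurrence* $(a,j)$. Words are separated pomsets, and so are all pomsets of a separated term.

*Traces.* Given a pomset $P$, consider the pairs $(e,l)$ with $e\in P$ and $l\in\theta(e)$. Order them by two rules: the emission of a gate element precedes its reception, and $(e,l)$ precedes $(f,l)$ whenever $e<_Pf$. The event words spelled by the linear extensions form $\mathsf{tr}(P)$. We put $\mathsf{tr}(k)=\bigcup_{P\in\mathsf{pom}(k)}\mathsf{tr}(P)$. This is the semantics of [17] with weak sequencing and weak loops.

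*Results used.*

- A set of words, possibly with marked positions, is regular iff it is definable in monadic second-order logic (MSO). The translations are primitive recursive [23].
- If $A$ and $C$ are disjoint alphabets, a rational relation $R\subseteq A^*\times C^*$ has the form $\{(w|_A,w|_C)\mid w\in N\}$ for an effectively regular $N\subseteq(A\cup C)^*$ (Nivat's theorem [2]).
- Reachability in Petri nets, equivalently in vector addition systems with states (VASS), is Ackermann-complete [4,14,15]. This complexity class is closed under complement and under primitive recursive reductions.

## 3 Exact composition

A *run* is a word $w$ of events such that, for each gate, no prefix contains more receptions than emissions and $w$ contains equally many of both. We write $w|_l\in\Sigma_l^*$ for the sequence of atoms that $w$ performs on $l$.

**Definition 1.** A *view* of the lifeline $l$ is a term $v_l$ over $\Sigma_l$. Given one view for each lifeline, let $L_l=\mathsf{Lang}(v_l)$. The set of *behaviors* of the connected system is
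$$\mathcal B=\{w\mid w\text{ is a run and }w|_l\in L_l\text{ for all }l\}.$$
A term $k$ over $\Sigma$ is an *exact model* if $\mathsf{tr}(k)=\mathcal B$. A pomset $P$ is *admissible* if $\mathsf{Lin}(P|_l)\subseteq L_l$ for all $l$.

Every term has a trace, so an exact model requires $\mathcal B\ne\emptyset$.

In a run $w$, the occurrence $(a,j)$ consists of the $j$-th event $(a,l)$ for each $l\in\theta(a)$. Let $\mathsf{Occ}(w)$ be the set of occurrences. We write $e\to f$ if $e$ precedes $f$ on some common lifeline. Two occurrences of the same gate are in the same order on both of its lifelines.

**Lemma 1.**

1. $\mathsf{tr}(P)\subseteq\mathcal B$ iff $P$ is admissible.
2. Let $P$ be separated and $w$ a run. Then $w\in\mathsf{tr}(P)$ iff $w|_l\in\mathsf{Lin}(P|_l)$ for all $l$. Equivalently, the elements of $P$ are $\mathsf{Occ}(w)$, and $e\to f$ implies $f\not<_Pe$.

*Proof.* (1) A trace of $P$ is a run whose projections linearize the $P|_l$. Conversely, extend a linearization of $P|_l$ to $P$ and let each reception immediately follow its emission. This gives a trace with the prescribed projection on $l$.

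(2) In a trace of a separated $P$, the $j$-th event $(a,l)$ must belong to the element $(a,j)$. With this assignment, the first rule defining $\mathsf{tr}(P)$ holds because $w$ is a run. The second rule is the stated condition. ∎

The *gate graph* is the undirected multigraph with the lifelines as vertices and the gates as edges. Two gates between the same lifelines form a cycle. The *synchronous executions* form the regular language
$$\mathsf{Sync}=\{x\in\Sigma^*\mid x|_l\in L_l\text{ for all }l\}.$$

**Theorem 1 (Forests).** If the gate graph is a forest and $\mathcal B\ne\emptyset$, then $\mathsf{Sync}\ne\emptyset$, and any $\parallel$-free term with language $\mathsf{Sync}$ is an exact model.

*Proof.* We first show that $\to$ is acyclic in every run. Suppose that $e_1\to\dots\to e_m\to e_1$ is a shortest cycle, and choose a lifeline $l_i$ witnessing $e_i\to e_{i+1}$, with indices modulo $m$. For every such choice $l_{i-1}\ne l_i$, since otherwise transitivity on that lifeline would shorten the cycle. The labels of the $e_i$ therefore form a closed walk in the gate graph.

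In a forest, such a walk uses some edge twice in succession. So some $e_i$ and $e_{i+1}$ have the same label. They are in the same order on both of their lifelines, and we could have chosen $l_i=l_{i-1}$. This is a contradiction.

For $w\in\mathcal B$, let $x$ be a topological ordering of $\to$. Then $x|_l=w|_l$ for all $l$, so $x\in\mathsf{Sync}$ and $w\in\mathsf{tr}(x)$. Conversely, every word of $\mathsf{Sync}$ is admissible. Lem. 1 concludes. ∎

## 4 Undecidability on cyclic gate graphs

A *separating cover* of two relations $R_1,R_2\subseteq\Gamma^*\times\Gamma^*$ is a finite family of products $X\times Y$ of regular languages that covers $\Gamma^*\times\Gamma^*$, and in which each product is disjoint from $R_1$ or from $R_2$.

**Lemma 2.** From a deterministic Turing machine with its input, one can construct rational relations $R_1,R_2$ that have a separating cover iff the machine halts. A bound on its running time can be computed from any separating cover.

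*Proof.* Encode configurations as non-empty words, and let each step append a blank. The step function $d\mapsto d'$ is then a rational partial function with $|d'|=|d|+1$. Let $c_0,c_1,\dots$ be the computation. Let $\Gamma$ consist of the configuration letters and two new letters $\#$ and $\diamond$. Let $R_1$ be the identity on $\Gamma^*$, and let $R_2$ consist of the pairs
$$\bigl(d_0\#d_1\#\cdots d_n\#\diamond^{i},\ \ c_0\#d_0'\#\cdots d_{n-1}'\#\diamond^{|d_n|+i}\bigr),$$
where $n,i\ge0$, the $d_j$ are configurations, and $d'_j$ is defined for $j<n$. Both relations are rational.

Suppose that the computation ends at $c_T$, and put $K=|c_0\#\cdots c_T\#|$. Call two words equivalent if they have the same length modulo $K+1$ and the same prefix of length $K$ (the whole word if it is shorter). There are finitely many classes, all regular. Take $(u,v)\in R_2$.

- If $u$ and $v$ have the same sequence of configurations, it is $c_0,\dots,c_n$ with $n\le T$. Their lengths then differ by $|c_n|\in[1,K]$.
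- Otherwise, let $j$ be the first index at which the configurations differ. Then $j\le T$, and $v$ begins with $c_0\#\cdots c_j\#$ while $u$ does not.

In both cases $u$ and $v$ are inequivalent. The products of classes therefore form a separating cover.

Conversely, given a separating cover, compute $e\ge1$ such that $\diamond^e$ and $\diamond^{2e}$ act identically in deterministic automata for all its languages. Choose $n<e$ such that $e$ divides $|c_0|+n$. If $c_n$ exists, put $u=c_0\#\cdots c_n\#\diamond^e$. The product containing $(u,u)\in R_1$ also contains $(u,u\diamond^{|c_n|})\in R_2$, which is impossible. So the machine halts in fewer than $e$ steps. ∎

**Theorem 2 (Undecidability).** Fix lifelines and gates whose gate graph contains a cycle, with arbitrary directions for the gates. It is undecidable whether given views, with arbitrary local actions, have an exact model. The same holds for exact separated models. No computable function of the views bounds the size of the smallest exact model when one exists.

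*Proof.* Choose a gate $g$ on a simple cycle, with sender $l_0$ and receiver $l_m$. Let the rest of the cycle be $h_1,\dots,h_m$, where $m\ge 1$ and $h_j$ joins $l_{j-1}$ and $l_j$. Write $h=h_1$ and $H=h_1\cdots h_m$.

Take $R_1,R_2$ from Lem. 2. Regard them as subsets of $A^*\times C^*$, where $A$ and $C$ are disjoint copies of $\Gamma$, and let $N_1,N_2$ be given by Nivat's theorem. A product $X\times Y$ is disjoint from $R_j$ iff the shuffle of $X$ and $Y$ is disjoint from $N_j$.

**The views.** The local actions of $l_0$ are $A\cup C\cup\{o\}$. Its view is a $\parallel$-free term for the following regular language $L$. A word $u$ over $A\cup C\cup\{o,g,h\}$ belongs to $L$ if it contains each of $o,g,h$ exactly once and satisfies one of these conditions:

- (i) $o$ precedes both $g$ and $h$, and $u|_{A\cup C}\notin N_1$;
- (ii) $o$ follows both $g$ and $h$, and $u|_{A\cup C}\notin N_2$;
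- (iii) the three letters occur in the order $g,o,h$, all letters of $A$ follow $g$, and all letters of $C$ precede $h$.

The view of $l_j$ is $h_j\cdot h_{j+1}$ for $0<j<m$. The view of $l_m$ is $h_m\parallel g$. All other views are $\varnothing$.

**From a separating cover to an exact separated model.** We write regular languages as $\parallel$-free terms and omit summands that involve an empty language. Take a deterministic automaton for the complement of $N_j$. Let $X^j_p$, $Y^j_{pq}$ and $Z^j_q$ be the sets of words leading respectively from its initial state to $p$, from $p$ to $q$, and from $q$ to a final state. Let $k$ be the sum of the following terms:
$$\begin{array}{ll}
(X^1_p\parallel o)\cdot(Y^1_{pq}\parallel g\parallel H)\cdot Z^1_q&\text{for all }p,q,\\[2pt]
X^2_p\cdot(Y^2_{pq}\parallel g\parallel H)\cdot(Z^2_q\parallel o)&\text{for all }p,q,\\[2pt]
(g\cdot X)\parallel((Y\parallel o)\cdot H)&\text{for }X\times Y\text{ in the cover and disjoint from }R_1,\\[2pt]
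(g\cdot(X\parallel o))\parallel(Y\cdot H)&\text{for }X\times Y\text{ in the cover and disjoint from }R_2.
\end{array}$$
This term is separated. On $l_0$, the first two lines give exactly the words of types (i) and (ii). A word of the third line has type (iii) if $o$ follows $g$, and type (i) otherwise. A word of the fourth line has type (iii) if $o$ precedes $h$, and type (ii) otherwise. Every word of type (iii) arises from one of these two lines, because the products cover $A^*\times C^*$.

Thus the words allowed on $l_0$ are exactly those of $L$. On every other lifeline, each pomset of $k$ restricts to the unique pomset of the view. By Lem. 1, $k$ is exact.

**From any exact model to a separating cover.** Let $k$ be exact. Obtain $k_0$ from $k$ by replacing the atoms outside $\Sigma_{l_0}$ with $\varnothing$. By Lem. 1, $\mathsf{Lang}(k_0)\subseteq L$. Consider each subterm $x\parallel y$ or $y\parallel x$ of $k_0$ whose language is contained in $L$, and form the two products
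$$\{U\in A^*\mid gU\in\mathsf{Lang}(x)\}\times\{V\in C^*\mid oVh\in\mathsf{Lang}(y)\},\tag{1}$$
$$\{U\in A^*\mid gUo\in\mathsf{Lang}(x)\}\times\{V\in C^*\mid Vh\in\mathsf{Lang}(y)\}.\tag{2}$$
If $(U,V)$ lies in (1), then $ogzh\in L$ for every shuffle $z$ of $U$ and $V$, so $z\notin N_1$. Hence (1) is disjoint from $R_1$. The words $gzho$ show in the same way that (2) is disjoint from $R_2$. It remains to prove that these products cover every pair $(U,V)$.

Consider the run that emits $g$, performs $UoV$, emits and receives each of $h_1,\dots,h_m$ in turn, and finally receives $g$. It is a behavior, so it is a trace of an admissible $P\in\mathsf{pom}(k)$. Admissibility gives $h_1<\dots<h_m$ in $P$. The order of events on $l_m$ then excludes $g<h$, and the order on $l_0$ excludes $h<g$.

Let $Q=P|_{l_0}\in\mathsf{pom}(k_0)$, and fix a linear extension of $Q$ spelling $gUoVh$. We make three observations.

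- Every element labelled in $A$ is above $g$. Otherwise, that element and those below it are all labelled in $A$. Moving them to the front preserves the order $g,o,h$ and violates (iii).
- Symmetrically, every element labelled in $C$ is below $h$.
- The element $o$ is comparable with $g$ or $h$. Otherwise it is isolated, by the first two observations. Then $Q$ has a linearization with the order $h,o,g$, which is not in $L$.

The pomset $Q$ is not a series composition of two non-empty pomsets, since this would give $g<h$. Follow a derivation of $Q$ in $k_0$ down to the first operator that splits it into non-empty parts. This operator must be a $\parallel$, say with operands $x$ and $y$. The context above it contributes only empty pomsets, so $\mathsf{pom}(x\parallel y)\subseteq\mathsf{pom}(k_0)$.

Every element of $Q$ is comparable with $g$ or $h$. One part therefore contains $g$ and $U$, and the other contains $V$ and $h$. According to the part containing $o$, the pair $(U,V)$ lies in a product (1) or (2).

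By Lem. 2, an exact model exists iff the machine halts, and it can then be chosen separated. The cover is computable from the model. A computable bound on the size of a model would thus give a computable bound on the running time of every halting machine, which is impossible. ∎

**Example 1.** Take $m=1$ and let $h$ go from $l_1$ to $l_0$. There are two views, and the second is the fixed term $g\parallel h$. One message is sent in each direction, so the system is finite-state and FIFO channels give the same behaviors. The system also has no deadlock. Any partial execution is completed by letting $l_1$ emit $h$, $l_0$ finish its word, and $l_1$ receive $g$, omitting what has already happened. Th. 2 holds under all these restrictions.

## 5 Causal views and knots

For $u\in L$, let $[u]$ be the set of words reachable from $u$ by swapping adjacent distinct letters without ever leaving $L$. All words of $[u]$ are linear orders on the same set of occurrences.

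**Definition 2.** A language $L$ is *causal* if, for every $u\in L$, the class $[u]$ is the set of linear extensions of a partial order $\prec_u$ on the occurrences of $u$. It is *static* if there is a symmetric relation $I$ on letters such that, whenever $xaby\in L$ and $a\ne b$,
$$xbay\in L\iff(a,b)\in I.$$
A view is causal or static if its language is.

The order $\prec_u$ depends only on $[u]$, and it orders equal letters. A static language is causal, since $[u]$ is then the Mazurkiewicz trace of $u$ [9].

**Example 2.** The following views are static.

- A view given by a deterministic automaton in which each atom labels at most one transition. Here $I$ relates the self-loops at the same state.
- A term in which each atom occurs at most once, and each loop body is a sum of atoms and of terms $\alpha\cdot x\cdot\beta$, where $\alpha$ and $\beta$ are sums of atoms.

For the second claim, note that $\cdot$, $+$ and $\parallel$ preserve static languages on disjoint alphabets. In a loop, the summands that are atoms commute with each other, and swaps inside $x$ are governed by the relation of $x$. A letter of $\alpha$ or $\beta$ can never be swapped. Doing so would break the alternation of these letters, or move another letter into or out of a block.

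The view $(a\parallel b)^*$ is causal but not static. The view $(a+a\cdot b)^*$ is not causal.

**Lemma 3.** For a causal regular language $L$, the relation $e\prec_uf$ on positions of words $u\in L$ is effectively MSO-definable. It is decidable whether a regular language is causal.

*Proof.* Let $Z$ be a set of positions of $u\in L$, let $q\in Z$ and let $p\le q$. Form the word $u[Z,p,q]$ by listing five groups of positions, each in increasing order:

1. those in $Z$ before $q$;
2. those outside $Z$ before $p$;
3. the position $q$;
4. those outside $Z$ in $[p,q)$;
5. those after $q$.

These are the words met when the positions of $Z$ are moved to the front, one after another, by adjacent swaps. Call $Z$ *movable* if all these words belong to $L$ and no position outside $Z$ precedes a position in $Z$ with the same letter. This is an MSO property: one guesses the states of an automaton for $L$ between the five subwords.

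Let $L$ be causal. If $Z$ is downward closed for $\prec_u$, all the listed words are linear extensions of $\prec_u$, and $Z$ is movable. If $Z$ is movable, some word of $[u]$ has $Z$ as a prefix, so $Z$ is downward closed. Hence $e\preceq_uf$ iff every movable set containing $f$ contains $e$.

For an arbitrary regular $L$, use this last condition to define $\preceq_u$. Prefixes are movable, so this is a partial order of which $u$ is a linear extension. It orders equal letters. Now $L$ is causal iff the following holds for every $u\in L$ and every word $u'$ obtained by swapping two adjacent distinct letters:

> $u'\in L$ iff the two positions are incomparable for $\preceq_u$, and in that case $\preceq_{u'}$ and $\preceq_u$ agree on occurrences.

Necessity follows from the previous paragraph. Sufficiency follows because linear extensions are connected by swaps. The condition is expressible in MSO over $u$, so it is decidable. ∎

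**Lemma 4.** Let $L$ be causal, $Q$ a separated pomset, and $u\in\mathsf{Lin}(Q)$. Then $\mathsf{Lin}(Q)\subseteq L$ iff $u\in L$ and ${\prec_u}\subseteq{<_Q}$.

*Proof.* The set $\mathsf{Lin}(Q)$ is connected by swaps of distinct letters. So it is contained in $L$ iff $u\in L$ and it is contained in $[u]$. The latter means that every linear extension of $<_Q$ extends $\prec_u$. ∎

For the rest of this section and in Sec. 6.1 and 6.2, all views are causal.

**Lemma 5 (Canonical model).** One can decide whether an admissible separated sp pomset exists. If so, one can compute a separated term $k_{\max}$ whose pomsets are exactly the admissible separated sp pomsets.

*Proof.* For non-empty $A\subseteq\Sigma$, define a regular language of *codes* by induction on $|A|$:
$$E_A=\Bigl(A\ \cup\bigcup_{\pi=(A_1,A_2)}\langle_\pi\,E_{A_1}\mid_\pi E_{A_2}\,\rangle_\pi\Bigr)^*.$$
Here $\pi$ ranges over the partitions of $A$ into two non-empty sets, and $\langle_\pi$, $\mid_\pi$, $\rangle_\pi$ are new letters. Reading concatenation as $\cdot$ and brackets as $\parallel$, the codes in $E_A$ denote exactly the separated sp pomsets over $A$.

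Brackets with the same index are never nested. The order of the pomset is therefore MSO-definable on its code: two atoms are ordered as in the code, unless they lie in opposite parts of one bracket. Erasing the new letters gives a linearization. By Lem. 3 and 4, the codes in $E_\Sigma$ of admissible pomsets are accepted by a computable deterministic automaton, with transition function $\delta$.

By induction on $|A|$, we build a separated term $k_A(q,q')$ over $A$ for the pomsets whose codes in $E_A$ lead from $q$ to $q'$. We leave it undefined if there are none. Keep the transitions labelled in $A$. Whenever
$$\delta(q,\langle_\pi)=q_1,\qquad\delta(q_2,\mid_\pi)=q_3,\qquad\delta(q_4,\rangle_\pi)=q'$$
for a partition $\pi=(A_1,A_2)$ of $A$, add an edge from $q$ to $q'$ labelled $k_{A_1}(q_1,q_2)\parallel k_{A_2}(q_3,q_4)$, provided both terms are defined. Kleene's construction on this graph gives the terms $k_A(q,q')$.

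Finally, $k_{\max}$ is the sum of the defined $k_\Sigma(q,q')$ with $q$ initial and $q'$ final. ∎

By Lem. 1, $k_{\max}$ has the largest trace set among the separated terms whose traces are all behaviors. We now determine which behaviors it misses.

**Definition 3.** Let $w\in\mathcal B$. For $e,f\in\mathsf{Occ}(w)$, write $e\Rightarrow f$, and call this arc *forced*, if $e\prec_{w|_l}f$ for some common lifeline $l$. A *knot* of $w$ is a set $S\subseteq\mathsf{Occ}(w)$ with $|S|\ge2$ such that:

- $(S,\to)$ is strongly connected;
- $(S,\Rightarrow)$ is connected when directions are ignored.

Every forced arc is an arc of $\to$. Moreover, $(a,i)\Rightarrow(a,j)$ whenever $i<j$.

**Lemma 6.** A behavior $w$ is a trace of an admissible separated sp pomset iff it has no knot.

*Proof.* By Lem. 1 and 4, such pomsets are exactly the sp orders $<$ on $\mathsf{Occ}(w)$ that satisfy
$$e\Rightarrow f\ \text{ implies }\ e<f,\qquad\qquad e\to f\ \text{ implies }\ f\not<e.\tag{3}$$
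Given such an order and a set $S$ with $|S|\ge2$, the restriction to $S$ is $S_1\cdot S_2$ or $S_1\parallel S_2$, with non-empty parts. In the first case no arc of $\to$ leads from $S_2$ to $S_1$. In the second, no forced arc joins the parts. So $S$ is not a knot.

Conversely, assume that there is no knot. We build an sp order satisfying (3) on every set $S$, by induction on $|S|$. The case $|S|\le1$ is immediate. If $(S,\to)$ is not strongly connected, split $S$ into non-empty $S_1,S_2$ with no arc from $S_2$ to $S_1$, and compose their orders in series. Otherwise $(S,\Rightarrow)$ is disconnected. Split it accordingly and compose the two orders in parallel. ∎

**Theorem 3 (Characterization).** For causal views with $\mathcal B\ne\emptyset$, the following are equivalent:

1. there is an exact separated model;
2. no behavior has a knot;
3. $k_{\max}$ is defined and exact.

For static views, they are also equivalent to the existence of an arbitrary exact model.

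*Proof.* The three conditions are equivalent by Lem. 1, 5 and 6.

Now let the views be static, with relations $I_l$. Call distinct atoms *independent* if they are related by $I_l$ on each common lifeline $l$. Call a pomset *faithful* if incomparable elements with distinct labels have independent labels. Admissible pomsets are faithful, since incomparable elements can be made adjacent and then swapped.

We claim that every trace $w$ of a faithful sp pomset $P$ is a trace of a faithful separated sp pomset $P'$. We use induction on $|P|$, the case $|P|\le1$ being immediate. The induction hypothesis is applied to restrictions of $P$ and the corresponding subwords of $w$.

- If $P=P_1\cdot P_2$ with non-empty parts, take $P_1'\cdot P_2'$.
- If $P=P_1\parallel P_2$ with non-empty parts that have no common label, take $P_1'\parallel P_2'$.
- If $P=P_1\parallel P_2$ and a label $a$ occurs in both parts, then $a$ is independent of all other labels of $P$. Remove the $r$ elements labelled $a$ to obtain $P_0$. Their events in $w$ form a trace of the chain $a^r$, so we take $a^r\parallel P_0'$.

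If an exact model exists, every behavior $w$ is therefore a trace of a faithful separated sp pomset $P'$. Each word of $\mathsf{Lin}(P'|_l)$ is obtained from $w|_l\in L_l$ by swaps in $I_l$, so $P'$ is admissible. By Lem. 6, $w$ has no knot. ∎

## 6 Algorithm for exact composition

It remains to decide whether some behavior has a knot. A behavior with a knot need not have a small one.

**Example 3.** Let $a,b,c,d$ be gates from $l_1$ to $l_2$. Both views allow the words with one $c$ and one $d$ in which $c$ precedes $d$ and every $a$, and every $b$ precedes $d$. These views are static. For $n\ge1$, take a behavior with
$$w|_{l_1}=c\,(ab)^n\,d,\qquad w|_{l_2}=b\,c\,(ba)^{n-1}\,d\,a.$$
The pairs of crossing messages form the path $c,b_1,a_1,\dots,b_n,a_n,d$, and the strongly connected sets are its subpaths. The only forced arc between labels $\{c,a\}$ and labels $\{b,d\}$ is $c\Rightarrow d$. The only knot is thus the whole path.

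Put $\sigma=|\Sigma|$. We will twice use the following observation.

**Property 1.** If a directed graph on occurrences contains all arcs from $(a,i)$ to $(a,j)$ with $i<j$, then a shortest cycle has at most $2\sigma$ vertices.

*Proof.* Among three vertices with the same label, the first has arcs to both others. One of these arcs would shorten the cycle. ∎

### 6.1 Forced cycles

A cycle of forced arcs is a knot. We look for these knots first.

**Lemma 7.** Deciding whether some behavior has a cycle of forced arcs reduces, primitive recursively, to VASS reachability.

*Proof.* By Prop. 1, it suffices to mark $r\le2\sigma$ distinct occurrences. The VASS first guesses their labels $a_1,\dots,a_r$, the order among marks with equal labels, and a common lifeline $l_i$ of $a_i$ and $a_{i+1}$, with indices modulo $r$.

It then generates a word of events, each carrying at most one mark. Its finite control checks that mark $i$ appears on exactly one event $(a_i,l)$ for each $l\in\theta(a_i)$ and nowhere else, and that the guessed orders are respected. It also checks that the projection on each $l$ belongs to $L_l$, and that mark $i$ is causally below mark $i+1$ on $l_i$. These are regular conditions by Lem. 3.

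For each gate $a$ there are counters $(a,0),\dots,(a,2\sigma)$.

- An unmarked emission of $a$ that follows exactly $j$ marked emissions of $a$ increments counter $(a,j)$.
- An unmarked reception of $a$ that follows exactly $j$ marked receptions of $a$ decrements counter $(a,j)$.
- A marked reception is allowed only after the emission with the same mark.

All counters start at zero and must end at zero. An accepted word is then a run. Moreover, the emission and the reception with a given mark have the same rank, so they belong to one occurrence. Conversely, every run with marked occurrences obeys these counter rules. Hence the VASS accepts iff some behavior has a forced cycle. ∎

### 6.2 Certificates on synchronous executions

Let
$$\beta=2\sigma(4\sigma+3).$$
For $x\in\mathsf{Sync}$, identify positions with occurrences. Write $\prec_l$ for $\prec_{x|_l}$, and $\Rightarrow$ for the union of these orders.

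**Definition 4.** A *certificate* consists of a word $x\in\mathsf{Sync}$, sets of positions $W\subseteq S$, and, for each lifeline $l$, a strict linear order $\lhd_l$ on $\{e\in W\mid l\in\theta(e)\}$. They must satisfy three conditions.

- **(C1)** The following graph on the pairs $(e,l)$, for positions $e$ of $x$ and $l\in\theta(e)$, is acyclic. It has an arc from each emission to its reception, and an arc from $(e,l)$ to $(f,l)$ whenever $e\prec_lf$ or $e\lhd_lf$.
- **(C2)** $S$ has at least two elements, is connected under $\Rightarrow$ when directions are ignored, and is strongly connected under ${\Rightarrow}\cup\bigcup_l\lhd_l$. Only arcs inside $S$ are used.
- **(C3)** If $e\lhd_lf$ and $f$ precedes $e$ in $x$, then $e$ is among the first $\beta$ elements of $W$ that follow $f$ in $x$ and have the label of $e$.

**Lemma 8 (Soundness).** If a certificate exists, some behavior has a knot.

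*Proof.* Let $w$ be spelled by a topological ordering of the graph in (C1). Since $\prec_l$ orders equal letters, the $j$-th event $(a,l)$ of $w$ belongs to the position $(a,j)$. So $w$ is a run with the same occurrences as $x$.

Each $w|_l$ extends $\prec_l$ and thus belongs to $[x|_l]$. Hence $w\in\mathcal B$, and its forced arcs are those of $x$. Each $\lhd_l$ is contained in the relation $\to$ of $w$. By (C2), $S$ is a knot. ∎

The converse is the main step. A behavior may reorder messages across arbitrarily long distances, whereas (C3) allows only bounded reordering within $W$. We obtain this bound by choosing $W$ along shortest paths.

**Lemma 9 (Completeness).** If a behavior $w$ has a knot and no cycle of forced arcs, then a certificate exists.

*Proof.* Choose a knot $S$ that is maximal for inclusion. Every directed path of forced arcs with both ends in $S$ lies in $S$, since adding its vertices preserves both conditions of Def. 3. All distances below are measured in the graph $(S,\to)$.

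**Choice of $W$.** Take the first and the last occurrence in $S$ of each label that occurs in $S$. There are at most $2\sigma$ such elements. List them cyclically, join each to the next by a shortest path in $(S,\to)$, and let $W$ be the set of vertices of these paths. Then $(W,\to)$ is strongly connected. Let $\lhd_l$ be the order in which $w$ performs the elements of $W$ on $l$.

For $e\in W$, let $e^-$ be its $\beta$-th predecessor among the elements of $W$ with the same label, if there is one. We claim that
$$\operatorname{dist}(e,e^-)>4\sigma.\tag{4}$$
Suppose not, and let $J$ consist of the $\beta+1$ elements of $W$ with this label from $e^-$ to $e$. Any element of $J$ reaches any other in at most $4\sigma+2$ steps, by going through $e$ and then $e^-$. A shortest path therefore contains at most $4\sigma+3$ elements of $J$. As $W$ is a union of at most $2\sigma$ shortest paths, $|J|\le\beta$. This contradiction proves (4).

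**Choice of $x$.** Define a graph $G$ on $\mathsf{Occ}(w)$. It has all the forced arcs. It also has an *auxiliary* arc from $e^-$ to $f$ whenever $e,f\in W$, $e\to f$, and $e^-$ exists.

Suppose that $G$ has a cycle. By Prop. 1, it has one with at most $2\sigma$ arcs. At least one of them is auxiliary, because there is no forced cycle. The forced segments of the cycle join elements of $W$, so the whole cycle lies in $S$. Replace each auxiliary arc by the two arcs $e^-\to e\to f$. We obtain a closed walk of length at most $4\sigma$ in $(S,\to)$ through some $e$ and $e^-$. This contradicts (4).

So $G$ is acyclic. Let $x$ be a topological ordering of $G$. It extends all forced arcs, so $x|_l\in[w|_l]$ for every $l$. Thus $x\in\mathsf{Sync}$, and $x$ and $w$ have the same local causal orders.

**Verification.** Condition (C1) holds because $w$ is a topological ordering of the graph in question.

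For (C2), $S$ is a knot, and $W$ is strongly connected under the orders $\lhd_l$. Every element of $S\setminus W$ has a forced arc from the first element of $S$ with its label and a forced arc to the last one. Both lie in $W$.

For (C3), let $e\lhd_lf$ with $f$ before $e$ in $x$. If $e^-$ exists, the auxiliary arc puts it before $f$ in $x$. Whether or not it exists, at most $\beta-1$ elements of $W$ with the label of $e$ lie strictly between $f$ and $e$. ∎

**Lemma 10.** The words $x$ that carry a certificate form an effectively regular language.

*Proof.* For each lifeline $l$, atom $a$ and $j\in[1,\beta]$, use a set variable $D_{l,a,j}$. It contains $f$ if the $j$-th element $e$ of $W$ labelled $a$ after $f$ satisfies $e\lhd_lf$. By (C3), these sets record all disagreements between $\lhd_l$ and the order of $x$.

An MSO sentence guesses $S$, $W$ and these sets. It defines $\lhd_l$ as the order of $x$ with the recorded pairs reversed, so that (C3) holds by construction. It then checks that $x\in\mathsf{Sync}$, that each $\lhd_l$ is a linear order, and that (C1) and (C2) hold. The causal orders are definable by Lem. 3. Connectivity and acyclicity of definable graphs are expressible in MSO, a set of events being represented by one set of positions for each lifeline. ∎

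### 6.3 The procedure and its properties

Given causal views, the procedure is as follows.

1. If some behavior has a forced cycle (Lem. 7), fail.
2. If $\mathsf{Sync}=\emptyset$, fail.
3. If a certificate exists (Lem. 10), fail.
4. Return $k_{\max}$ (Lem. 5).

**Theorem 4 (Decidability).** On causal views, the procedure terminates. It returns an exact separated model if one exists, and fails otherwise. On static views, it fails only if there is no exact model at all. Both of the following problems are Ackermann-complete, with hardness already for two views:

- whether given static views have an exact model;
- whether given causal views have an exact separated model.

*Proof.* **Correctness.** Failure at step 1 or 3 exhibits a knot, by Lem. 8 in the second case. Th. 3 then excludes an exact separated model, and any exact model if the views are static.

Suppose that step 1 is passed. A topological ordering of the forced arcs of any behavior is then a word of $\mathsf{Sync}$. Conversely, every word of $\mathsf{Sync}$ has a trace in $\mathcal B$. So step 2 fails iff $\mathcal B=\emptyset$, in which case no term is exact. If step 4 is reached, no behavior has a knot, by Lem. 9. Hence $k_{\max}$ is exact by Th. 3.

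**Upper bound.** Apart from VASS reachability in step 1, all constructions are primitive recursive.

**Lower bound.** Take a Petri net with places $1,\dots,d$ and two markings $\mu_0,\mu_1$. Use gates $p_1,\dots,p_d,g$ from $l_0$ to $l_1$, and gates $q_1,\dots,q_d,h$ from $l_1$ to $l_0$. For a vector $\mu$, write $p^\mu=p_1^{\mu(1)}\cdots p_d^{\mu(d)}$, and similarly $q^\mu$. With $t$ ranging over the transitions, the views are
$$v_{l_0}=\varnothing+p^{\mu_0}\cdot\Bigl(\sum_tq^{\mathrm{pre}(t)}\cdot p^{\mathrm{post}(t)}\Bigr)^*\cdot q^{\mu_1}\cdot g\cdot h,\qquad
v_{l_1}=\varnothing+\Bigl(\sum_ip_i\cdot q_i\Bigr)^*\cdot h\cdot g,$$
where we also insert a local action $o$ after every gate of $v_{l_0}$. No swap of adjacent distinct letters stays in either language, so both views are static with $I=\emptyset$.

The empty run is a behavior. In any other behavior, both views take their second summand. Lifeline $l_1$ returns one $q_i$ for each $p_i$. So $l_0$ has never received more $q_i$ than it has emitted $p_i$, and the two numbers agree at the end. Its word therefore describes a firing sequence from $\mu_0$ to $\mu_1$.

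Conversely, such a firing sequence gives a behavior in which $l_1$ answers each $p_i$ at once, and $g$ and $h$ cross at the end. Every non-empty behavior has the forced cycle $g\Rightarrow h\Rightarrow g$.

If $\mu_1$ is reachable, there is thus no exact model, by Th. 3. If it is not, the separated term $\varnothing$ is exact. ∎

## 7 Conclusion

For views on one lifeline each, the gate graph alone determines whether the existence of an exact model is decidable: it is on forests, and on no other graph. In particular, no terminating composition procedure, whatever equations it uses, can find an exact model whenever there is one, even for two views and two gates. For static views on arbitrary gate graphs, a complete procedure does exist, although the channels are unbounded. It extends to causal views when the model is required to be separated.

The positive results concern complete executions and treat each gate as its own channel. We leave open their extension to gates that share a FIFO queue, and to causal views with models that are not separated.
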